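\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{On the modulus of weak continuity of rank statistics\\ at independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee's coefficient equals one for copulas that are arbitrarily close to the independence copula $\Pi$, and rank tests are powerless against those that are close enough. We determine how close that is. For $n$ observations from any $d$-variate copula $C$, the total variation distance between the distribution of the ranks and its counterpart under independence is at most a constant times $n^d\|C-\Pi\|_\infty$. No smoothness is assumed, and the radius $n^{-d}$ is optimal up to a constant in every dimension. For $d=2$, the largest possible excess of power over size at uniform distance at most $\eps$ is of exact order $\min(1,n^2\eps)$, also among perfectly dependent alternatives. For $d\ge3$, it passes from zero to one between two constant multiples of $n^{-d}$. The bounds extend to arbitrary tests and confidence intervals when the margins are unknown.
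\end{abstract}

\section{Introduction}

Since the work of \citet{Ren59} and \citet{SchWol81}, measures of association have been compared by means of axioms. Three of these matter here. In the labelling of \citet{BucDet24}, a measure $\kappa=\kappa(X,Y)\in[0,1]$ may be asked to satisfy:
\begin{enumerate}
\item[(D)] $\kappa$ vanishes exactly for independent $X$ and $Y$.
\item[(E')] $\kappa$ equals one exactly when $Y$ is almost surely a measurable function of $X$.
\item[(H)] $\kappa$ is a weakly continuous function of the law of $(X,Y)$.
\end{enumerate}
The coefficient $\xi$ of \citet{DetSto13} and \citet{Cha21} satisfies (D) and (E'). No such measure satisfies (H), because the perfectly dependent copulas known as shuffles of Min are uniformly dense among all copulas \citep{MikShe92}. \citet{BucDet24} drew the statistical conclusions. Every sufficiently regular test of independence has trivial power against some alternative with $\xi=1$, and uniformly valid confidence intervals for $\xi$ cannot shrink.

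Their argument fixes the sample size and lets the alternative tend to independence. It does not say how close to independence a copula must be in order to be invisible in a sample of size $n$. We answer this question, in any dimension $d\ge2$.

Let $R_n$ be the array of coordinatewise ranks of $n$ independent observations with continuous margins and copula $C$. Its distribution depends only on $C$. A rank test is a function $\psi(R_n)$ with values in $[0,1]$. With $\Pi(u)=u_1\cdots u_d$, define
\[
\Delta_n(C)=\sup_\psi\big\{\Exp_C\psi(R_n)-\Exp_\Pi\psi(R_n)\big\},
\qquad
\omega_n(\eps)=\sup\big\{\Delta_n(C):\|C-\Pi\|_\infty\le\eps\big\}.
\]
Thus $\Delta_n(C)$ is the total variation distance between the two rank distributions. The test in its definition may be tailored to $C$. The function $\omega_n$ is a modulus of weak continuity at independence for the distributions of all rank statistics at once.

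\begin{theorem}\label{theo:main}
For every $d\ge2$ there are constants $A,B\in(0,\infty)$ with the following properties.
\begin{enumerate}[(i)]
\item For every $n$ and every $d$-variate copula $C$,
\[
\Delta_n(C)\le (An)^d\,\|C-\Pi\|_\infty .
\]
\item For all sufficiently large $n$, we have $\omega_n(Bn^{-d})\ge 1-(d+1)2^{-n/(3d+1)}$.
\item If $d=2$, then, for all $n\ge2$ and $\eps>0$,
\[
B^{-1}\min(1,n^2\eps)\le\omega_n(\eps)\le B\min(1,n^2\eps).
\]
The value of $\omega_n(\eps)$ is unchanged if the supremum is restricted to shuffles of Min.
\item If $d\ge3$, then $\omega_n((An)^{-d})\to0$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

Bivariate rank tests therefore have two scales. It is classical that all alternatives at a uniform distance much larger than $n^{-1/2}$ can be detected \citep{BluKie61}. By Theorem~\ref{theo:main}, some alternatives remain detectable down to distances of order $n^{-2}$, and none below that order, whatever their value of $\xi$. Parts (i) and (iv) are proven in Section~\ref{sec:main}, and parts (ii) and (iii) in Section~\ref{sec:sharp}.

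In Section~\ref{sec:independence} we remove the restriction to rank tests: if the margins are unknown, the same bound holds for every measurable test. We also obtain explicit alternatives for the problem of testing $\xi=0$ against $\xi=1$. For $N=2^s$ with $s\ge1$, let $X$ be standard uniform and let $Y$ arise from $X$ by reversing the order of the first $s$ binary digits. The copula $C_N^*$ of $(X,Y)$ is a shuffle of Min with $N$ strips.

\begin{corollary}\label{cor:shuffle}
Consider any test based on $n$ bivariate observations that has level $\alpha$ under independence, for all continuous margins. The infimum of its power over the distributions with copula $C_N^*$ and continuous margins is at most
\[
\alpha+A^2n^2(1+\log_2N)/N.
\]
Conversely, against any given shuffle of Min with $N$ strips, there is a rank test with power one and size at most $2^{-n}$ as soon as $n\ge\max(30,\sqrt{30N})$.
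\end{corollary}

Section~\ref{sec:confint} gives the corresponding statement for confidence intervals. It requires coverage at only two copulas.

Earlier work has approached the issue from three directions. \citet{AnsFuc25} and \citet{AnsWie26} restore the continuity of $\xi$ by changing the mode of convergence. Local power calculations for Chatterjee's test and its competitors concern regular families of alternatives \citep{ShiDrt22,Bic22,AudDeb24}, while minimax lower bounds such as those of \citet{BerKon21} show that each test fails against some member of a class. Theorem~\ref{theo:main}(i) instead applies to every member of a ball, including the singular ones. Finally, in the theory of permutation limits, uniform convergence of bivariate copulas is equivalent to convergence of the rank distributions for each fixed $n$ \citep{HopKoh13,Gru22}, and $\Delta_4(C)=0$ forces $C=\Pi$ \citep{Yan70,KraPik13}.

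For growing $n$, replacing the observations one at a time gives the elementary bound $\Delta_n(C)\le2^{d-1}n^{d+1}\|C-\Pi\|_\infty$, since the other observations cut the cube into $n^d$ boxes. We are not aware of an earlier bound of the correct order. To gain the factor $n$, one has to use that ranks leave the positions of the observations uncertain. This is delicate for singular copulas, where a single observation with known position can already reveal the alternative.

\section{Rank distributions close to independence}\label{sec:main}

Throughout, $K$ denotes a constant that depends only on $d$ and may change from line to line. The distribution of $R_n$ is continuous in $C$ with respect to uniform convergence, by the continuous mapping theorem and since ties have probability zero. The Bernstein polynomials of $C$ are copulas, converge uniformly to $C$, and are no farther from $\Pi$ than $C$ is. In this section we may therefore assume that $C\ne\Pi$ is a polynomial. Write its density as $1+f$, so that $f\ge-1$ and $\int f=0$.

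Let $Z_1,Z_2,\dots$ be independent and uniform on $[0,1]^d$, and let $R_m$ be the ranks of the first $m$ of them. The likelihood ratio of the ranks is
\[
L_n=\Exp\Big[\prod_{k=1}^n\{1+f(Z_k)\}\Bigm|R_n\Big],
\]
and $2\Delta_n(C)=\|L_n-1\|_1\le\|L_n-1\|_2$. The terms obtained by expanding the product need not be orthogonal after conditioning on the ranks. A ghost sample, as in the symmetrization of empirical processes, repairs this. Put
\[
a_{r,m}=\big\|\Exp[f(Z_1)\cdots f(Z_r)\mid R_m]\big\|_2^2 .
\]

\begin{lemma}\label{lem:sym}
If $m\ge2n$, then $\|L_n-1\|_2^2\le\sum_{r=1}^n\binom nr4^ra_{r,m}$.
\end{lemma}

\begin{proof}
For $S\subset\{1,\dots,n\}$ let $\Phi_S=\prod_{k\in S}\{f(Z_k)-f(Z_{n+k})\}$. Since $\int f=0$, integrating out $Z_{n+1},\dots,Z_{2n}$ gives $L_n-1=\sum_{S\ne\emptyset}\Exp[\Phi_S\mid R_n]$. As $R_n$ is a function of $R_m$,
\[
\|L_n-1\|_2\le\Big\|\sum_{S\ne\emptyset}\Exp[\Phi_S\mid R_m]\Big\|_2 .
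\]
Exchanging $Z_k$ and $Z_{n+k}$ preserves the joint distribution and the $\sigma$-field generated by $R_m$. It changes the sign of $\Phi_S$ if $k\in S$ and fixes $\Phi_S$ otherwise. Hence the summands on the right are orthogonal. By exchangeability, the summand indexed by $S$ has norm at most $2^{|S|}a_{|S|,m}^{1/2}$.
\end{proof}

The main estimate is the following.

\begin{proposition}\label{prop:moment}
Suppose that $\delta=m^d\|C-\Pi\|_\infty\le1$, that $r\ge1$ and that $\theta=r/m\le1/16$. Then
\[
a_{r,m}\le\delta^2(K\theta)^r .
\]
If $d\ge3$, then also $a_{r,m}\le(K\theta)^r\,\theta^{1/2}(\log m)^3$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo:main}(i) and (iv)]
With $K$ from Proposition~\ref{prop:moment}, choose an integer $A\ge\max(16,8eK)$ and let $m=An$. Part (i) is trivial if $\delta>1$. Otherwise, Lemma~\ref{lem:sym} and $\binom nr\le(en/r)^r$ give $\|L_n-1\|_2^2\le\delta^2\sum_{r\ge1}2^{-r}$. That is,
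\begin{equation}\label{eq:chi}
\|L_n-1\|_2\le(An)^d\|C-\Pi\|_\infty
\quad\text{whenever the right-hand side is at most one.}
\end{equation}
This proves (i). For $d\ge3$ and $\delta\le1$ we obtain in the same way that $\|L_n-1\|_2^2$ is at most $m^{-1/2}(\log m)^3\sum_{r\ge1}\sqrt r\,2^{-r}$, which proves (iv).
\end{proof}

The idea behind Proposition~\ref{prop:moment} is that each of the $r$ points contributes a factor $\theta^{1/2}$ in each of two coordinates. If its rank is next to that of another of the $r$ points, the factor comes from the small probability of this event. Otherwise its position is blurred given the ranks, and the factor comes from integration by parts. Points that are of the first kind in one coordinate and of the second kind in another lead to iterated integrals, which we treat first. The next lemma adapts the duality between step functions and functions of bounded $2$-variation, used for iterated integrals by \citet{KocTat18}. Its last step is the usual proof of Carlson's inequality.

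\begin{lemma}\label{lem:iter}
Let $H_1,\dots,H_v$ be polynomials with $H_k'\ge-1$ on $I=[a,b]$. Then
\[
\Big|\int_{a<x_1<\dots<x_v<b}\prod_{k=1}^vH_k'(x_k)\diff x\Big|
\le\prod_{k=1}^v24\Big\{\sup_I|H_k|+\Big(|I|\int_IH_k^2\Big)^{1/4}\Big\}.
\]
\end{lemma}

\begin{proof}
For a function $G$ on $I$, let $[G]$ be the supremum of $(\sum_i|G(x_{i+1})-G(x_i)|^2)^{1/2}$ over all partitions of $I$, and let $\|G\|_*=\sup|G|+[G]$. Let $H$ be one of the $H_k$; we may assume that it is not constant. Put $E_t=\{H>t\}$ for $t>0$ and $E_t=\{H<t\}$ for $t<0$. Let $\nu(t)$ be the number of components of $E_t$, and let $M=\int_\R\nu(t)^{1/2}\diff t$. From $H=\int\sgn(t)1_{E_t}\diff t$ we obtain $\|H\|_*\le3M$.

Let $G$ be a polynomial. An increment of $x\mapsto\int_a^x1_{E_t}G'$ is a sum of at most $\nu(t)$ increments of $G$. By the Cauchy--Schwarz inequality, this function has seminorm at most $\nu(t)^{1/2}[G]$. Integrating over $t$ gives $[\int_a^\cdot HG']\le M[G]$. Integration by parts now yields
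\[
\Big[\int_a^\cdot GH'\Big]\le[GH]+M[G]\le4M\|G\|_*,
\qquad\text{hence}\qquad
\Big\|\int_a^\cdot GH'\Big\|_*\le8M\|G\|_* .
\]
By induction, starting from $G=1$, it suffices to bound $M$ by three times the expression in braces.

Let $\nu_-(t)$ be the number of $x\in I$ with $H(x)=t$ and $H'(x)<0$. Every component of $E_t$ but at most one has an endpoint at which $H$ crosses $t$ downwards. Thus $\nu(t)\le1(|t|\le\sup|H|)+\nu_-(t)$ for almost all $t$. Since $H'\ge-1$, a change of variables gives, for $\tau>0$,
\[
\int(\tau^2+t^2)\nu_-(t)\diff t=\int_I(\tau^2+H^2)\max(-H',0)\le\tau^2|I|+\int_IH^2 .
\]
By the Cauchy--Schwarz inequality, $(\int\nu_-^{1/2})^2\le(\pi/\tau)(\tau^2|I|+\int_IH^2)$. The choice $\tau^2=|I|^{-1}\int_IH^2$ leads to $M\le2\sup|H|+\sqrt{2\pi}\,(|I|\int_IH^2)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
Dilate the unit cube to $[0,m]^d$, and regard $f$ and the $Z_k$ as defined there. Put $D(z)=m^d(C-\Pi)(z/m)$ on $[0,m]^d$ and $D=0$ elsewhere. Then $|D|\le\delta$, and $f=\partial_1\cdots\partial_dD$ inside the cube. Write $V(p)$ for the total variation of a function $p$ on $\R$. If $p_1,\dots,p_d$ are of bounded variation and vanish outside $[0,m]$, integration by parts gives
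\begin{equation}\label{eq:parts}
\Big|\int f(z)\prod_jp_j(z_j)\diff z\Big|=\Big|\int D\diff p_1\cdots\diff p_d\Big|\le\delta\prod_jV(p_j).
\end{equation}

\medskip\noindent\emph{Step 1: windows.}
Call the points $Z_1,\dots,Z_r$ \emph{marked}. A marked point is \emph{crowded} in a coordinate if its rank in that coordinate differs by one from that of another marked point. Its \emph{degree} is the number of coordinates in which it is crowded. A point of degree zero is declared \emph{active} in its first two coordinates, and a point of degree one in its first uncrowded coordinate. Thus every marked point is crowded or active in at least two coordinates.

Fix a coordinate. Let $T_1<\dots<T_m$ be the order statistics, with $T_0=0$ and $T_{m+1}=m$, and call the intervals $(T_i,T_{i+1})$ spacings. The marked ranks, together with $0$ and $m+1$, delimit $r+1$ \emph{gaps}. The \emph{size} of a gap is the number of its spacings. We assign a \emph{window} $I$ and a number $\Lambda\ge1$ to each marked point.
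\begin{itemize}
\item An active point of rank $i$ \emph{chooses} the smaller of its two adjacent gaps, the left one in case of a tie. If this gap has size $g$, put $h=\max(1,\lfloor g/4\rfloor)$, $I=(T_{i-h},T_{i+h})$ and $\Lambda=\max(1,h/|I|)$.
\item The other marked ranks split into maximal \emph{runs} $i+1,\dots,i+v$ of consecutive integers, with $v\ge1$. The points of such a run share $I=(T_i,T_{i+v+1})$ and $\Lambda=\max(1,v/|I|)$.
\end{itemize}
A window reaches at most $\max(1,\lfloor g/4\rfloor)$ spacings into a gap of size $g$. Hence distinct windows are disjoint. The uncovered part of a gap is its \emph{middle}; it contains at least $g/3$ spacings if $g\ge3$. Let $W_k$ be the product of the $d$ numbers $\Lambda$ of the $k$th marked point, and let $W=W_1\cdots W_r$.

Order statistics are independent of ranks. The lengths of the spacings are distributed as independent standard exponential variables conditioned on having sum $m$. If disjoint windows $I$ consist of $s_I$ spacings and $v_I<s_I$ are nonnegative integers, the formula for Dirichlet moments gives
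\[
\Exp\Big[\prod_I|I|^{-v_I}\Bigm|R_m\Big]\le\prod_I\frac{\Gamma(s_I-v_I)}{\Gamma(s_I)} .
\]
The right-hand side is the value for independent Gamma variables with shapes $s_I$. For such variables, $\Exp(v/|I|)^v=v^v/v!\le e^v$ for a run, and $\Exp(h/|I|)=h/(2h-1)\le1$ for an active point. Bounding each maximum by a sum, we obtain
\begin{equation}\label{eq:W}
\Exp[W\mid R_m]\le K^r .
\end{equation}

\medskip\noindent\emph{Step 2: integration within the windows.}
Condition on $R_m$ and on the endpoints of all windows. The contents of different windows are then independent. An active coordinate is the median of $2h-1$ uniform points in its window. Its density $q$ satisfies
\begin{equation}\label{eq:beta}
V(q)\le K\Lambda h^{-1/2},\qquad V(q')\le K\Lambda^2h^{-1}\quad\text{if }h\ge2 .
\end{equation}
Indeed, on $[-1,1]$ this density is $c_h(1-t^2)^{h-1}$ with $c_h\le K\sqrt h$. It is bounded by $K\sqrt h$, its derivative is bounded by $Kh$, and both have a bounded number of monotone pieces. Rescaling gives \eqref{eq:beta}.

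The points of a run have density $v!/|I|^v\le(v/|I|)^v$ on the set where they are in the prescribed order. Cut $I$ into $v$ \emph{cells} of equal length. An \emph{allocation} assigns the points of each run, in each coordinate, to its cells in a weakly increasing way. There are at most $4^{dr}$ allocations. Given an allocation, let $p_{kj}$ be the density $q$ if point $k$ is active in coordinate $j$, and the uniform density on its cell otherwise. In the latter case $\sup p_{kj}\le\Lambda$ and $V(p_{kj})\le2\Lambda$. The absolute value of the conditional expectation of $f(Z_1)\cdots f(Z_r)$ is at most the sum over all allocations of $|J|$, where
\[
J=\int1(\text{all runs are in order})\prod_{k=1}^r\Big\{f(z_k)\prod_{j=1}^dp_{kj}(z_{kj})\Big\}\diff z_1\cdots\diff z_r .
\]
The indicator involves only crowded coordinates. We integrate over the points in order of increasing degree.

A point of degree zero splits off as a factor. By \eqref{eq:parts} and \eqref{eq:beta}, this factor is at most $K\delta W_k(hh')^{-1/2}$ in absolute value, where $h$ and $h'$ belong to its two active coordinates. We attach the \emph{weights} $u=h^{-1/2}$ and $u'=h'^{-1/2}$ to these coordinates.

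For a point of degree one, write $z_k=(x,y,w)$, where $x$ is the crowded coordinate, $y$ is the active one, and $w$ collects the remaining $d-2$. Accordingly, write $W_k=\Lambda_x\Lambda_y\Lambda_w$. Define
\[
G_k(x,y)=\frac{(-1)^{d-1}}{\delta\Lambda_w}\int D(x,y,w)\prod_j\diff p_{kj}(w_j),
\qquad
\eta_k(x)=\frac{\sqrt h}{\Lambda_y}\int G_k(x,y)\diff q(y),
\]
where $G_k=-D/\delta$ if $d=2$. Both functions are bounded by $K$. Integrating out $y$ and $w$ in $J$ leaves the derivative of the polynomial
\[
H_k=\delta\Lambda_y\Lambda_wh^{-1/2}\eta_k .
\]
This derivative is an average of $f$, so $H_k'\ge-1$. Let $Q_k$ be the cell to which $x$ is allocated, and attach to the active coordinate the weight
\begin{equation}\label{eq:u}
u=h^{-1/2}+\Big(\frac1{|Q_k|}\int_{Q_k}\eta_k^2\Big)^{1/2}\le K .
\end{equation}
Now fix the positions of all points of degree at least two. Within each cell they separate the points of degree one into strings, and each string is integrated, in the prescribed order, over a subinterval of the cell. By Lemma~\ref{lem:iter}, each point of degree one contributes a factor of at most
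\[
\frac{24}{|Q_k|}\Big\{\sup_{Q_k}|H_k|+\Big(|Q_k|\int_{Q_k}H_k^2\Big)^{1/4}\Big\}
\le KW_k\big(\delta uh^{-1/2}\big)^{1/2}.
\]
This bound does not depend on the fixed positions.

For the points of degree at least two, drop the order constraints and use $|f|\le f+2$. By \eqref{eq:parts}, each contributes at most $KW_k$. Altogether,
\begin{equation}\label{eq:J}
|J|\le K^r\delta\,W\prod_{\text{active}}\big(uh^{-1/2}\big)^{1/2},
\end{equation}
where the product is over all active coordinates of all marked points. The factor $\delta$ needs comment in two cases. If there is no point of degree zero and exactly one of degree one, its string has length one.Its contribution is then at most $2\sup|H_k|/|Q_k|\le K\delta W_kh^{-1/2}$. If all points have degree at least two, integrate over $z_1$ before taking absolute values. Given the other points, it ranges over a box, so it contributes at most $K\delta W_1$ by \eqref{eq:parts}. Thus \eqref{eq:J} holds in all cases.

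Apply the Cauchy--Schwarz inequality to the sum over allocations and to the conditional expectation given $R_m$, splitting $W$ as $W^{1/2}W^{1/2}$. By \eqref{eq:W} and \eqref{eq:J},
\begin{equation}\label{eq:U}
a_{r,m}\le K^r\delta^2\,\Exp\sum_{\text{allocations}}U,
\qquad
U=W\prod_{\text{active}}uh^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3: a product bound for the law of the windows.}
Fix a coordinate. Call a gap \emph{small} if its size is at most two. Call a larger gap \emph{single}, \emph{double} or \emph{open} if it is chosen by one, two or no active points, respectively. Gaps that are not open are \emph{closed}. The rightmost gap of maximal size is open: its size is at least $m/(2r)\ge8$, and neither of its endpoints can choose it.

The open gaps cut the sequence formed by $0$, the marked ranks and $m+1$ into \emph{groups}. The first and last groups are anchored at the boundary. The others, say $b$ in number, are \emph{movable}. There are $b+1$ open gaps and $r-b$ closed ones. We describe the configuration by the following data.
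\begin{itemize}
\item The \emph{type} records each group as an ordered list of labels, but not the order of the movable groups. It also records the active points, the side that each of them chooses, and the small gaps with their sizes.
\item The \emph{shape} of a group consists of the sizes of its closed gaps, the lengths of their middles, and the lengths of its windows.
\item The \emph{location} of a movable group is the left endpoint of its first window.
\end{itemize}
There are at most $K^rr!/b!\le K^rr^{r-b}$ types with $b$ movable groups. Hence
\begin{equation}\label{eq:types}
\sum_{\text{types}}r^{b-r}\le K^r .
\end{equation}
Which points are active depends on all coordinates. When bounding the contribution of a given $d$-tuple of types, however, we may regard the active points as prescribed. The $d$ coordinates are then independent.

For each group of a given type, define a measure on its shape and location as follows. Each possible vector of sizes of its closed gaps has mass $\prod e^{-\theta g}$, the product being over these sizes $g$. Given the sizes, the lengths of the windows and of the nonempty middles are independent Gamma variables, with shape parameters equal to their numbers of spacings. The location of a movable group is independent of these and uniform on $[0,m]$.

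We claim that, on the event that the type occurs, the law of the shapes and locations is at most
\begin{equation}\label{eq:dom}
K^rm^{b-r}\times(\text{the product of these measures over the groups}).
\end{equation}
To see this, let $\gamma_s(t)=e^{-t}t^{s-1}/(s-1)!$. Each assignment of ranks to the marked points has probability at most $(2/m)^r$. Given the ranks, the lengths of the windows and nonempty middles have joint density $\prod\gamma_s(t)/\gamma_{m+1}(m)$, where the length of the last open middle is determined by the others. Moreover, $\gamma_{m+1}(m)\ge1/(e\sqrt m)$.

The shapes and locations determine the order of the groups and the lengths $t_0,\dots,t_b$ of the open middles. The passage from $t_0,\dots,t_{b-1}$ to the locations has Jacobian one. It remains to sum over the numbers $c_0,\dots,c_b\ge1$ of spacings in the open middles, whose total $c$ is fixed by the shapes. With $t=t_0+\dots+t_b$, the multinomial theorem and Stirling's formula give
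\[
\sum_{c_0+\dots+c_b=c}\ \prod_{i=0}^b\gamma_{c_i}(t_i)=\gamma_{c-b}(t)\le(c-b)^{-1/2}.
\]
For shapes that can occur, $c-b\ge\max_ic_i\ge m/(6r)$, because a gap of maximal size is open. The ratio of this sum to $\gamma_{m+1}(m)$ is therefore at most $e\sqrt{6r}$. Normalizing the locations gives the factor $m^b$. Finally, the factors $e^{-\theta g}$ can be inserted at a cost of at most $e^{\theta(m+1)}\le e^{2r}$. This proves \eqref{eq:dom}.

\medskip\noindent\emph{Step 4: summation over the gaps.}
Fix a $d$-tuple of types that can occur, and an allocation. Let $n_1$ and $n_c$ be the total numbers of single and closed gaps in all coordinates. The formulas of Step 2 define $U$ for arbitrary shapes and locations, and $u\le K$ remains true. We show that the integral of $U$ with respect to the product of all group measures is at most
\begin{equation}\label{eq:int}
K^r\theta^{-n_1/2}.
\end{equation}

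Consider a group that contains a double gap, and move outwards from this gap. The next gap is at least as large and is not chosen by its inner endpoint. If it is closed, it is therefore chosen by its outer endpoint, and the argument can be repeated. Thus the group is movable, consists of active points only, and contains exactly one double gap.

Bound all weights by $K$, except those at the endpoints of double gaps. Apart from its own active window, the weight \eqref{eq:u} depends only on windows of runs, and these lie in groups without a double gap. Fix the shapes and locations of all groups without a double gap, in all coordinates. The integral then factorizes over the groups with a double gap.

Let $k$ and $l$ be the endpoints of a double gap, with weights $u_k$ and $u_l$. They have the same $h$. If $k$ has degree zero, put $\beta_k(h)=1/h$. If it has degree one, put
\[
\beta_k(h)=\frac1h+\frac1{m|Q_k|}\int_{Q_k}\int_\R|\widehat G_k(x,s)|^2\min\Big(hs^2,\frac1{hs^2}\Big)\diff s\diff x ,
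\]
where the Fourier transform is taken in $y$. The function $G_k(x,\cdot)$ is bounded by $K$ and vanishes outside $[0,m]$. Also, $\sum_{h\ge1}h^{-1}\min\{hs^2,(hs^2)^{-1}\}\le3$ for every $s\ne0$. By Plancherel's theorem,
\begin{equation}\label{eq:square}
\sum_{h\ge1}\beta_k(h)/h\le K .
\end{equation}
For $h\ge2$, \eqref{eq:beta} gives $|s\widehat q(s)|\le K\Lambda_k^2\min\{|s|,(h|s|)^{-1}\}$, where $\Lambda_k$ belongs to the active window of $k$. Changing the location of the group translates $q$, so that $\eta_k(x)$ is a convolution as a function of the location. Plancherel's theorem now shows that the average of $u_k^2$ over the location is at most $K\Lambda_k^2\beta_k(h)$. The same holds for $l$. Hence the average of $u_ku_l$ is at most
\[
K\Lambda_k\Lambda_l\{\beta_k(h)+\beta_l(h)\}.
\]
The factor $W$ contributes another $\Lambda_k\Lambda_l$. Under the group measure the two are independent, with
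\[
\Exp\Lambda_k^2=\Exp\Lambda_l^2\le1+\frac{h^2}{(2h-1)(2h-2)}\le2 .
\]
For $h=1$, simply use $u_ku_l\le K$. Each $h$ corresponds to at most seven sizes $g$. By \eqref{eq:square}, a double gap and its two endpoints thus contribute at most $K$ in total.

The remaining factors of $W$ integrate to at most $K^r$, by the Gamma moments in Step 1. The size of a small gap is fixed by the type. A single gap, together with the factor $h^{-1/2}$ of the point choosing it, contributes at most
\[
K\sum_{g\ge3}g^{-1/2}e^{-\theta g}\le K\theta^{-1/2}.
\]
This proves \eqref{eq:int}.

Let $b_j$ be the number of movable groups in coordinate $j$, so that $n_c=\sum_j(r-b_j)$. By \eqref{eq:dom} and \eqref{eq:int}, the given types and allocation contribute at most
\[
K^r\,\theta^{\,n_c-n_1/2}\prod_{j=1}^dr^{b_j-r}
\]
to the expectation in \eqref{eq:U}. Charge each crowded coordinate of a marked point to an adjacent gap of size one, and each active coordinate to its chosen gap. A single gap is charged once, and any other closed gap at most twice. There are at least $2r$ charges, so $2n_c-n_1\ge2r$. Summing over the allocations, and over the types by \eqref{eq:types}, proves the first assertion.

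\medskip\noindent\emph{Step 5: the additional factor for $d\ge3$.}
Let $k$ be the first marked point of minimal degree. If this degree is at most two, declare $k$ active in one further uncrowded coordinate, say the first available one. We check that \eqref{eq:J} still holds if the factor $\delta$ is omitted and all weights of $k$ are set to one.

For degree zero this follows from \eqref{eq:parts}. For degree one it follows from Lemma~\ref{lem:iter} as before, since the bound for $\sup|H_k|$ now contains a factor $h^{-1/2}$ for each of the two active coordinates. For degree two, all points have degree at least two, and we integrate over $z_k$ first and apply \eqref{eq:parts}.

Step 3 is unchanged. In Step 4, at most three double gaps have $k$ as an endpoint. For these, bound both weights by $K$; each such gap contributes at most $K\sum_gg^{-1}e^{-\theta g}\le K\log m$. In all cases there are now at least $2r+1$ charges. The second assertion follows.
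\end{proof}

\section{Detectable alternatives close to independence}\label{sec:sharp}

The remaining parts of Theorem~\ref{theo:main} rest on two families of oscillating densities.

\begin{proof}[Proof of Theorem~\ref{theo:main}(ii)]
For even $N$, let $C$ have density $1+\prod_{j=1}^d(-1)^{\lfloor Nu_j\rfloor}$. This is a copula with $\|C-\Pi\|_\infty=N^{-d}$. Let $\mathcal E$ be the event that $\sum_j\lfloor Nu_j\rfloor$ is even for each of the $n$ observations $u$. It has probability one under $C$ and probability $2^{-n}$ under $\Pi$.

Put $M=2^{n/(3d+1)}$ and $N=2\lfloor\beta n/2\rfloor$. If $\beta=\beta(d)>0$ is small enough, then $\binom{n+N-1}{N-1}\le M$ for all large $n$. In each coordinate, count the observations in the $N$ intervals $[i/N,(i+1)/N)$. This count vector takes at most $M$ values and has the same distribution under $C$ and $\Pi$. Call a value typical if its probability is at least $M^{-2}$.

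The ranks and the $d$ count vectors determine the intervals in which each observation lies. Reject independence if the observed ranks, combined with some $d$-tuple of typical count vectors, would result in $\mathcal E$. Under $C$, this happens with probability at least $1-d/M$.

Under $\Pi$, the ranks and the $d$ count vectors are mutually independent. A given typical tuple thus leads to rejection with probability equal to the conditional probability of $\mathcal E$ given this tuple, which is at most $2^{-n}M^{2d}$. The size of the test is therefore at most $2^{-n}M^{3d}=1/M$. Since $N^{-d}\le(2/\beta)^dn^{-d}$ for large $n$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}(iii)]
The upper bound is part (i). Every copula in the closed ball of radius $\eps$ around $\Pi$ is a limit of copulas in the open ball, and hence of shuffles of Min in the open ball. The last assertion thus follows from the continuity of $\Delta_n$.

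For the lower bound, write the observations as $(X_k,Y_k)$. Let $T$ be the sum of
\[
\sgn(X_k-X_l)\sgn(Y_k-Y_l)
\]
over all pairs $k<l$ whose ranks differ by one in both coordinates, and let $S$ be the number of these pairs. The latter is the classical number of successions of the rank permutation \citep{Wol44}. Under $\Pi$, any $s$ given pairs of consecutive $X$-ranks all count towards $S$ with probability at most $2^s(n-s)!/n!$. Hence $\Exp_\Pi\binom Ss\le2^s/s!$, and $\Exp_\Pi T^4\le\Exp_\Pi S^4\le K$. By symmetry, $\Exp_\Pi T=0$.

For an integer $N\ge An$, let $C$ have density $c(x,y)=1+\cos\{2\pi N(x-y)\}$. Then $\|C-\Pi\|_\infty\le(\pi N)^{-2}$. Consider two observations $(x,y)$ and $(x',y')$, and put $s=|x-x'|$ and $t=|y-y'|$. The probability that a third one lies between them in neither coordinate is $(1-s)(1-t)+O(N^{-2})$. Both this probability and $(1-s)(1-t)$ are at most $1-\max(s,t)$. For $n\ge3$, the integral of $\{1-\max(s,t)\}^{n-3}$ over $(x,y,x',y')$ is $O(n^{-2})$. The mean value theorem therefore yields
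\[
\binom n2^{-1}\Exp_CT=\int a(x,x')a(y,y')c(x,y)c(x',y')\diff x\diff y\diff x'\diff y'+O(n^{-1}N^{-2}),
\]
where $a(x,x')=\sgn(x-x')(1-|x-x'|)^{n-2}$.

Write $c(x,y)=\sum_{p\in\{0,\pm N\}}w_pe^{2\pi ip(x-y)}$ with $w_0=1$ and $w_{\pm N}=1/2$. The integral equals
\[
\sum_{p,q}w_pw_q|\alpha_{p,q}|^2\ge\tfrac12|\alpha_{N,-N}|^2,
\qquad
\alpha_{p,q}=\int a(x,x')e^{2\pi i(px+qx')}\diff x\diff x'.
\]
Two integrations by parts give
\[
|\alpha_{N,-N}|=2\Big|\int_0^1(1-t)^{n-1}\sin(2\pi Nt)\diff t\Big|\ge\frac1{\pi N}\Big(1-\frac{n-1}{2\pi N}\Big)\ge\frac1{4N}.
\]
Thus $\Exp_CT\ge n^2/(100N^2)$ whenever $n$ exceeds an absolute constant $n_0$.

On the other hand, H\"older's inequality and \eqref{eq:chi}, which extends to all copulas by continuity, give
\[
\Exp_CT=\Exp_\Pi[T(L_n-1)]\le\|T\|_4\,\|L_n-1\|_1^{1/2}\,\|L_n-1\|_2^{1/2}\le K\Delta_n(C)^{1/2}\,n/N .
\]
Hence $\Delta_n(C)\ge n^2/(KN^2)$. For $\eps\le(An)^{-2}$, take $N=\lceil\eps^{-1/2}\rceil$. For larger $\eps$, use the monotonicity of $\omega_n$. This settles the case $n>n_0$.

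For $2\le n\le n_0$, note that $\Delta_n(C)\ge\Delta_2(C)=|\tau(C)|/2$, where $\tau$ is Kendall's tau. For $s\in[0,1]$, the copula $(1-s)uv+s\min(u,v)$ has $\tau=s(s+2)/3$ and is at distance $s/4$ from $\Pi$. Therefore $\omega_n(\eps)\ge\min(1,4\eps)/3$, which completes the proof.
\end{proof}

\section{Consequences for testing independence}\label{sec:independence}

With known margins, one observation distinguishes a given shuffle of Min from independence. With unknown margins, the ranks are all that can be used in the worst case. The next lemma makes this precise, using the Ramsey argument by which \citet{MorSni85} reduced general decision trees to comparisons. Write $\Exp_{C,F}$ for the expectation under a sample with copula $C$ and margins $F=(F_1,\dots,F_d)$.

\begin{lemma}\label{lem:margins}
Let $\varphi:(\R^d)^n\to[0,1]$ be Borel measurable, let $C$ be a copula, and let $\gamma>0$. There are absolutely continuous margins $F$ such that
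\[
\Exp_{C,F}\varphi-\Exp_{\Pi,F}\varphi\le\Delta_n(C)+\gamma\le(An)^d\|C-\Pi\|_\infty+\gamma .
\]
\end{lemma}

\begin{proof}
Fix $\rho\in(0,1)$ and an integer $N\ge n$. For an array $a\in\N^{n\times d}$, let $\bar\varphi(a)$ be the mean of $\varphi$ over $a+[0,1]^{n\times d}$. Colour each subset of $\N$ with $nd$ elements by the list of the values of $\bar\varphi$ at its $(nd)!$ arrangements, each rounded down to a multiple of $\rho$. By Ramsey's theorem, there is a set of $dN$ integers all of whose subsets with $nd$ elements have the same colour. Split it into consecutive blocks $\mathcal A_1,\dots,\mathcal A_d$ of size $N$. There is then a rank test $\psi$ that differs from $\bar\varphi$ by at most $\rho$ on every array whose $j$th column has distinct entries from $\mathcal A_j$, for each $j$.

Let $S_a$, $a\in\N$, be independent and uniform on $[0,1-\rho]$. Let $F_j$ be the uniform distribution on the union of the intervals $[a+S_a,a+S_a+\rho]$, $a\in\mathcal A_j$. Generate the data as $F_j^{-1}(U_{kj})$, where $U_1,\dots,U_n$ is a sample from $C$ that is independent of the $S_a$.

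With probability at least $1-dn^2/N$, no two entries use the same $a$. On this event and given the $U_k$, the $nd$ entries are independent, and each is uniform on a subinterval of $[a,a+1]$ of length $1-\rho$. The conditional mean of $\varphi$ is then within $nd\rho$ of the corresponding value of $\bar\varphi$. Hence the average of $\Exp_{C,F}\varphi$ over the $S_a$ is within $(nd+1)\rho+dn^2/N$ of $\Exp_C\psi$. The same holds with $\Pi$ in place of $C$. For small $\rho$ and large $N$, the first inequality thus holds on average, and so for some realization of $F$. The second is Theorem~\ref{theo:main}(i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:shuffle}]
We use the standard discrepancy bound for digit reversal; see \citet{Nie92}. A dyadic rectangle with sides $2^{-a}$ and $2^{a-s}$ prescribes exactly the first $s$ digits of $X$. It thus has mass $1/N$ under both $C_N^*$ and $\Pi$. An interval $[0,u)$ is a union of at most $s$ dyadic intervals of lengths $2^{-a}\ge1/N$ and a remainder shorter than $1/N$. The product of such a dyadic interval with $[0,v)$ is a union of rectangles of the above kind and a part of one more. Each of the at most $s+1$ pieces therefore contributes an error of at most $1/N$, so that
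\begin{equation}\label{eq:vdc}
\|C_N^*-\Pi\|_\infty\le(1+\log_2N)/N .
\end{equation}
The first assertion follows from Lemma~\ref{lem:margins}.

Under a given shuffle with $N$ strips, the rank permutation is almost surely determined by the numbers of observations in the strips. It therefore takes at most $\binom{n+N-1}n$ values. Rejecting on these values gives power one. The size is at most
\[
\frac{(n+N)^n}{(n!)^2}\le\Big(\frac{e^2(n+N)}{n^2}\Big)^n\le\Big(\frac{e^2}{15}\Big)^n\le2^{-n}. \qedhere
\]
\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item Let $d=2$ and consider the alternatives with $\xi=1$ and $\|C-\Pi\|_\infty\le\eps_n$. By Theorem~\ref{theo:main}(iii), all rank tests have asymptotically trivial power against all these alternatives if and only if $n^2\eps_n\to0$. In that case every rank statistic, including Chatterjee's, has its null distribution up to a vanishing error in total variation.

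\item Lemma 3.1 in \citet{BucDet24} keeps the margins uniform and assumes that the test statistic is continuous away from ties. Lemma~\ref{lem:margins} needs no continuity, and lets the margins depend on the test instead. The copula does not depend on the test.

\item Theorem~\ref{theo:main}(i) and \eqref{eq:vdc} also give a statement about quasirandom permutations in the sense of \citet{Coo04}. Suppose that $n^2\log N=o(N)$. Then $n$ observations from $C_N^*$ fall into distinct strips with probability tending to one. Hence the pattern formed by $n$ randomly selected entries of the digit reversal permutation of length $N$ is asymptotically uniform, in total variation, on the $n!$ possible patterns. By the counting argument above, no permutation of length $N$ has this property for $n\ge\sqrt{30N}$. We do not close the gap of order $\sqrt{\log N}$ between these two sample sizes.
\end{enumerate}
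\end{remark}

\section{Consequences for confidence intervals}\label{sec:confint}

Let $d=2$, and let $\kappa$ be an association measure that depends only on the copula and satisfies $\kappa(\Pi)=0$. Let $I_n\subset[0,1]$ be a closed interval whose endpoints are Borel measurable functions of $n$ observations.

\begin{corollary}\label{cor:ci}
Fix a copula $C$. Suppose that $I_n$ covers the true value of $\kappa$ with probability at least $1-\alpha$ whenever the copula is $\Pi$ or $C$ and the margins are continuous. Then
\[
\sup_FP_{\Pi,F}\big([0,\kappa(C)]\subset I_n\big)\ge1-2\alpha-A^2n^2\|C-\Pi\|_\infty ,
\]
where the supremum is over continuous margins. If $I_n$ depends only on the ranks, the bound holds for every such $F$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:margins} to $\varphi=1\{\kappa(C)\in I_n\}$. For each $\gamma>0$ there are margins $F$ with
\[
P_{\Pi,F}\big(\kappa(C)\in I_n\big)\ge1-\alpha-A^2n^2\|C-\Pi\|_\infty-\gamma .
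\]
Also $P_{\Pi,F}(0\in I_n)\ge1-\alpha$. On the intersection of these two events, $I_n$ contains $[0,\kappa(C)]$. For an interval based on ranks, the probabilities do not depend on $F$.
\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item Suppose that $\kappa$ satisfies (D) and (E'), as $\xi$ does, and let $N=N_n$ be powers of two with $n^2\log N=o(N)$. By \eqref{eq:vdc}, any interval based on ranks that has level $1-\alpha$ at the two copulas $\Pi$ and $C_N^*$ equals $[0,1]$ under independence with probability at least $1-2\alpha-o(1)$.

\item The factor $n^2$ in Corollary~\ref{cor:ci} is of the right order. By Theorem~\ref{theo:main}(ii) and (iii), some shuffle of Min within distance $Bn^{-2}$ of $\Pi$ can be told from $\Pi$ by a rank test with vanishing error probabilities. Reporting $\{0\}$ or $\{1\}$ according to this test gives intervals of length zero whose coverage at both copulas tends to one.

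\item All results concern neighbourhoods of $\Pi$. The proof of Proposition~\ref{prop:moment} uses the independence of the coordinates, and we make no claim about the corresponding modulus at other copulas.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Ansari and Fuchs(2025)]{AnsFuc25}
Ansari, J. and Fuchs, S. (2025). On continuity of Chatterjee's rank correlation and related dependence measures. arXiv:2503.11390.

\bibitem[Ansari and Wiesel(2026)]{AnsWie26}
Ansari, J. and Wiesel, J. (2026). Dependence measures via adapted optimal transport: stability and rates of convergence. arXiv:2606.07354.

\bibitem[Auddy et~al.(2024)]{AudDeb24}
Auddy, A., Deb, N. and Nandy, S. (2024). Exact detection thresholds and minimax optimality of Chatterjee's correlation coefficient. \emph{Bernoulli}, 30:1640--1668.

\bibitem[Berrett et~al.(2021)]{BerKon21}
Berrett, T.~B., Kontoyiannis, I. and Samworth, R.~J. (2021). Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.}, 49:2457--2490.

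\bibitem[Bickel(2022)]{Bic22}
Bickel, P.~J. (2022). Measures of independence and functional dependence. arXiv:2206.13663.

\bibitem[Blum et~al.(1961)]{BluKie61}
Blum, J.~R., Kiefer, J. and Rosenblatt, M. (1961). Distribution free tests of independence based on the sample distribution function. \emph{Ann. Math. Statist.}, 32:485--498.

\bibitem[B\"ucher and Dette(2024)]{BucDet24}
B\"ucher, A. and Dette, H. (2024). On the lack of weak continuity of Chatterjee's correlation coefficient. arXiv:2410.11418.

\bibitem[Chatterjee(2021)]{Cha21}
Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116:2009--2022.

\bibitem[Cooper(2004)]{Coo04}
Cooper, J.~N. (2004). Quasirandom permutations. \emph{J. Combin. Theory Ser. A}, 106:123--143.

\bibitem[Dette et~al.(2013)]{DetSto13}
Dette, H., Siburg, K.~F. and Stoimenov, P.~A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Stat.}, 40:21--41.

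\bibitem[Gr\"ubel(2022)]{Gru22}
Gr\"ubel, R. (2022). Ranks, copulas, and permutons. arXiv:2206.12153.

\bibitem[Hoppen et~al.(2013)]{HopKoh13}
Hoppen, C., Kohayakawa, Y., Moreira, C.~G., R\'ath, B. and Sampaio, R.~M. (2013). Limits of permutation sequences. \emph{J. Combin. Theory Ser. B}, 103:93--113.

\bibitem[Koch and Tataru(2018)]{KocTat18}
Koch, H. and Tataru, D. (2018). Conserved energies for the cubic nonlinear Schr\"odinger equation in one dimension. \emph{Duke Math. J.}, 167:3207--3313.

\bibitem[Kr\'al' and Pikhurko(2013)]{KraPik13}
Kr\'al', D. and Pikhurko, O. (2013). Quasirandom permutations are characterized by 4-point densities. \emph{Geom. Funct. Anal.}, 23:570--579.

\bibitem[Mikusi\'nski et~al.(1992)]{MikShe92}
Mikusi\'nski, P., Sherwood, H. and Taylor, M.~D. (1992). Shuffles of Min. \emph{Stochastica}, 13:61--74.

\bibitem[Moran et~al.(1985)]{MorSni85}
Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM}, 32:938--949.

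\bibitem[Niederreiter(1992)]{Nie92}
Niederreiter, H. (1992). \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, Philadelphia.

\bibitem[R\'enyi(1959)]{Ren59}
R\'enyi, A. (1959). On measures of dependence. \emph{Acta Math. Acad. Sci. Hungar.}, 10:441--451.

\bibitem[Schweizer and Wolff(1981)]{SchWol81}
Schweizer, B. and Wolff, E.~F. (1981). On nonparametric measures of dependence for random variables. \emph{Ann. Statist.}, 9:879--885.

\bibitem[Shi et~al.(2022)]{ShiDrt22}
Shi, H., Drton, M. and Han, F. (2022). On the power of Chatterjee's rank correlation. \emph{Biometrika}, 109:317--333.

\bibitem[Wolfowitz(1944)]{Wol44}
Wolfowitz, J. (1944). Note on runs of consecutive elements. \emph{Ann. Math. Statist.}, 15:97--98.

\bibitem[Yanagimoto(1970)]{Yan70}
Yanagimoto, T. (1970). On measures of association and a related problem. \emph{Ann. Inst. Statist. Math.}, 22:57--63.

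\end{thebibliography}

\end{document}
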